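# Analytic solution of the exact Daum–Huang flow equation for nonlinear vector measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle flow filters carry out the Bayesian update by solving a differential equation, which becomes stiff when the measurement is precise. The known analytic solutions of the exact Daum–Huang flow require a constant measurement Jacobian. Here the equation is solved for nonlinear vector measurements, with the Jacobian varying along the flow. For analytic measurement functions with a well-conditioned Jacobian, the solution is an explicit series that converges geometrically on the whole interval $[0,1]$, at a rate independent of the noise covariance. For affine measurements it terminates and gives the known closed form. No finite formula exists in general, already for a quadratic measurement. An $N$-step version attains any prescribed order uniformly in the noise covariance, whereas freezing the Jacobian is at best of first order, whatever the step sizes.

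**Keywords:** Particle filter, Particle flow, Nonlinear filtering, Stiffness, Chen–Fliess series

## 1. Introduction

Bayesian estimation with a nonlinear sensor seldom leads to a posterior that can be written down. Particle filters represent the posterior by weighted samples [1], but a narrow likelihood leaves almost all the weight on a few of them. Daum and Huang proposed to move the samples instead, along a homotopy from the prior to the posterior [2]. Their exact flow [3] is derived for a linear Gaussian model. A nonlinear measurement is linearized along the way, either at the ensemble mean (the EDH filter) or at each particle (the localized filter, LEDH) [4, 5].

Several analytic solutions are available for linear measurements. Törő and Bécsi solved the scalar measurement case [6]. Their experiments show that a single application of the formula performs poorly on nonlinear models, so they apply it on $N$ subintervals with the Jacobian frozen on each. The linear vector case is contained in Bunch and Godsill [7, Theorem 3.4], who use it in the same piecewise manner. They also remark, without proof, that the relinearized flow cannot be integrated analytically. See also Crouse's report on avoiding stiff integration [8], and the treatment of linear vector measurements by eigendecomposition in [9].

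For nonlinear measurements, attention has gone to step size control [7, 10] and to Taylor expansions in the state followed by numerical integration [11]. We know of no analytic solution of the relinearized equation, and of no error bound for it that is uniform in the noise covariance.

This paper solves the relinearized equation, for both the EDH and the LEDH filter. The main step is a change of variables that leaves a smooth system driven by a path of bounded length. The noise variances affect only this path, even when they lie on widely different scales. Three results are obtained.

- The solution is a single series, converging geometrically and uniformly in the noise covariance (Theorem 1). The solution of [6] and its vector version are the case in which the series stops at order two.
- Among scalar polynomial measurements, only the affine ones admit a closed form for every positive semidefinite prior covariance (Theorem 2). For the two test models of [6], a general closed form fails to exist for every positive definite one.
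- Truncation at order $K$ on $N$ subintervals has error $O(N^{-K})$, uniformly in the noise covariance (Theorem 3). For $K=2$ the localized update is algebraic.

Some of the tools are classical. Expansions in iterated integrals are due to Chen and Fliess [12, 13], and their stepwise truncation is standard for controlled equations [14]. Regularizing an equation and then summing its solution through a conformal map is the strategy of Sundman [15]. Theorem 2 uses the usual descent through a tower of differential fields. Expansions about a constant solution were used to exclude closed forms by Srinivasan [16].

Section 2 states the flow equations, and Section 3 removes their stiffness. The solution is derived in Section 4. Section 5 gives the $N$-step update and applies it to specific models, and Section 6 concludes.

## 2. The particle flow equations

Let the prior on $\mathbb R^{n_x}$ have mean $\bar x$ and covariance $P\succ0$. The measurement $z\in\mathbb R^{n_z}$ equals $h(x)$ plus Gaussian noise with covariance $R\succ0$. A dot denotes differentiation in the homotopy parameter $\lambda\in[0,1]$.

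For a linearization point $x^*$, let $H$ be the Jacobian of $h$ at $x^*$, and put $S=\lambda HPH^\top+R$ and $\tilde z=z-h(x^*)+Hx^*$. The exact flow is $\dot x=Ax+b$, where [3, 5]
$$
A=-\tfrac12PH^\top S^{-1}H,\qquad
b=(I+2\lambda A)\big((I+\lambda A)PH^\top R^{-1}\tilde z+A\bar x\big).
$$
From $\lambda HPH^\top=S-R$ we get $(I+2\lambda A)PH^\top=PH^\top S^{-1}R$ and $(I+\lambda A)PH^\top=\frac12PH^\top(I+S^{-1}R)$. Hence
$$
Ax+b=\tfrac12PH^\top S^{-1}\big(\tilde z-Hx+RS^{-1}(\tilde z-H\bar x)\big).\tag{1}
$$

### 2.1. State estimation with the exact flow

The LEDH filter takes $x^*=x$. With the residual $u=z-h(x)$, each particle obeys the nonlinear equation
$$
\dot x=\tfrac12PH^\top S^{-1}\big(u+RS^{-1}(u+H(x-\bar x))\big),\qquad H=H(x),\quad x(0)=x_0.\tag{2}
$$
The EDH filter linearizes at the ensemble mean. Averaging (1) over the particles shows that this mean obeys (2). The deviations from the mean are multiplied by the state transition matrix
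$$
\dot\Phi=A\Phi,\qquad\Phi(0)=I,\tag{3}
$$
with $A$ evaluated along the mean. Solving (2) and (3) therefore covers both filters.

### 2.2. Normalized coordinates

Fix a reference Jacobian $H_*$ of full row rank, common to all particles. Choose an orthogonal matrix $O$ such that $W=O(H_*PH_*^\top)^{-1/2}$ makes $WRW^\top$ diagonal. The equations keep their form when $x,z,h,R$ are replaced by $P^{-1/2}(x-\bar x),Wz,Wh,WRW^\top$. Unless stated otherwise, we thus assume
$$
P=I,\qquad\bar x=0,\qquad H_*H_*^\top=I,\qquad R=\operatorname{diag}(r_1,\dots,r_{n_z}).
$$
These coordinates depend on the noise covariance only through $O$, which does not affect Euclidean or operator norms.

## 3. General properties of the exact flow equation

In [6] the measurement matrix is assumed to have full rank. The following is a nonlinear version of that condition.

**Assumption A.** There are a closed set $U\subseteq\mathbb R^{n_x}$ containing $x_0$, and numbers $\kappa\ge1$ and $\rho_0>0$, such that:

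- $h$ is holomorphic and $\|H\|\le\kappa$ on the complex $\rho_0$-neighbourhood of $U$;
- $HH^\top\succeq\kappa^{-2}I$ on $U$.

For example, $h(x)=H_1x+\alpha\sin(H_2x)$, with the sine taken componentwise, satisfies it with $U=\mathbb R^{n_x}$ if $H_1$ has full row rank and its smallest singular value exceeds $|\alpha|\|H_2\|$. Further examples appear in Section 5.

Even under Assumption A, the right side of (2) at $\lambda=0$ can be of size $\|R^{-1}\|$. We will show that this singular dependence can be moved entirely into the path
$$
\Gamma(\lambda)=\operatorname{diag}(\gamma_1,\dots,\gamma_{n_z}),\qquad\gamma_i(\lambda)=\Big(\frac{r_i}{\lambda+r_i}\Big)^{1/2}.
$$

### 3.1. The particle equation

Let $\Sigma$ be a diagonal matrix and $v\in\mathbb R^{n_z}$. For the extended state $Y=(x,v,\Sigma)$ define
$$
G=HH^\top,\qquad\Delta=G-I,\qquad L=(G-\Delta\Sigma^2)^{-1},\qquad y=L(\Sigma v+Hx).
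$$
Transposing the definition of $L$ gives
$$
GL^\top=I+\Sigma^2\Delta L^\top.\tag{4}
$$

Along a solution of (2), set $\Sigma=\Gamma$ and $v=\Gamma^{-1}u$. With $D=\lambda I+R$ we have $\Gamma^2D=R$, hence $L^{-1}D=\lambda G+R=S$. Since $S$ is symmetric,
$$
S^{-1}=D^{-1}L=L^\top D^{-1},\qquad RS^{-1}=\Gamma^2L.
$$
Moreover $\dot\Gamma=-\frac12D^{-1}\Gamma$. Equation (2) becomes
$$
\dot x=\tfrac12H^\top L^\top D^{-1}(\Gamma v+\Gamma^2y)=-H^\top L^\top\dot\Gamma(v+\Gamma y).
$$
Now use $\dot u=-H\dot x$ and (4):
$$
\dot\Gamma v+\Gamma\dot v=(I+\Gamma^2\Delta L^\top)\dot\Gamma(v+\Gamma y).
$$
The term $\dot\Gamma v$ cancels. Every remaining term has $\Gamma$ as a left factor, so solving for $\dot v$ produces no negative power of $\Gamma$. We arrive at
$$
\dot Y=F(Y)[\dot\Gamma],\qquad Y(0)=(x_0,\;z-h(x_0),\;I),\tag{5}
$$
where, for a diagonal matrix $E$,
$$
F(Y)[E]=\Big(-H^\top L^\top E(v+\Sigma y),\;\;Ey+\Sigma\Delta L^\top E(v+\Sigma y),\;\;E\Big).\tag{6}
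$$
Conversely, (4) shows that $h(x)+\Sigma v$ is constant along (5). It therefore equals $z$, and the first component of a solution of (5) solves (2). The map $F$ contains neither $\lambda$ nor the $r_i$.

### 3.2. The state transition matrix

In the same notation, $A=H^\top L^\top\Gamma^{-1}\dot\Gamma H$. The factor $\Gamma^{-1}$ does not cancel here, but it can be isolated in a diagonal contraction. Define
$$
T=\begin{pmatrix}T_1\\T_2\end{pmatrix}
=\begin{pmatrix}L^{-\top}G^{-1}H\\I-H^\top G^{-1}H\end{pmatrix},\qquad
T^-=\begin{pmatrix}H^\top L^\top&I\end{pmatrix}.
$$
Then $T^-T=I$ and $T_2A=0$. Because $H=T_1+\Sigma^2\Delta G^{-1}H$,
$$
T_1A=\Gamma^{-1}\dot\Gamma H=\Gamma^{-1}\dot\Gamma\,T_1+\Gamma\dot\Gamma\Delta G^{-1}H.
$$
Let $T'$ be the derivative of $T$ with respect to $Y$. Put $\Omega=\operatorname{diag}(\Gamma,I_{n_x})$ and
$$
B(Y)[E]=\left(T'(Y)\,F(Y)[E]+\begin{pmatrix}\Sigma E\Delta G^{-1}H\\0\end{pmatrix}\right)T^-.
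$$
The derivative of $T\Phi$ is then $(\dot\Omega\Omega^{-1}+B(Y)[\dot\Gamma])T\Phi$. Consequently
$$
\Phi(\lambda)=T^-(Y(\lambda))\,\Psi(\lambda)\,T(Y(0)),\tag{7}
$$
where
$$
\dot\Psi=\big(\dot\Omega\Omega^{-1}+B(Y)[\dot\Gamma]\big)\Psi,\qquad\Psi(0)=I.\tag{8}
$$
It remains to find $Z=(Y,\Psi)$. Tuples are given the maximum of the Euclidean or operator norms of their components.

### 3.3. Bounds independent of the noise covariance

**The path.** We claim that
$$
\int_0^1\|\dot\Gamma\|\,d\lambda\le\min\Big\{n_z,\;1+\tfrac15\log\frac{r_{\max}}{r_{\min}}\Big\}.\tag{9}
$$
The first bound holds because each $\gamma_i$ decreases within $[0,1]$. For the second, regard $\lambda|\dot\gamma_i|=\frac12\gamma_i(1-\gamma_i^2)$ as a function of $\lambda/r_i$. It increases to the value $3^{-3/2}<1/5$ at $\lambda/r_i=2$, and decreases afterwards. The norm $\|\dot\Gamma\|$ is thus attained by $r_{\min}$ for $\lambda\le2r_{\min}$ and by $r_{\max}$ for $\lambda\ge2r_{\max}$. These ranges contribute at most $1-3^{-1/2}$ and $3^{-1/2}$. The range between them gives the logarithm.

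Fix an upper bound $\ell\ge1$ for the integral in (9), and a number $M_0\ge\max(|x_0|,|z-h(x_0)|)$. A constant is called **uniform** if it depends only on $\kappa,\rho_0,M_0,\ell$. With $\ell=n_z$, one uniform constant serves every $R\succ0$. With the second bound in (9), it has no explicit dependence on either dimension or on the overall noise level.

**The real solution.** Let $x\in U$ and $0\preceq\Sigma\preceq I$, and put $V=(I-\Sigma^2)^{1/2}$. Then
$$
I+V\Delta V=\Sigma^2+VGV\succeq\kappa^{-2}I.
$$
By the Woodbury identity, $L$ exists and
$$
L=(I+\Delta V^2)^{-1}=I-\Delta V(I+V\Delta V)^{-1}V,\qquad\|L\|\le1+\kappa^4.\tag{10}
$$
The first two components of (6) are therefore bounded by $c_\kappa\|E\|\max(|x|,|v|)$, where $c_\kappa$ depends only on $\kappa$.

Multiply the right side of (5) by a parameter $\epsilon\in[0,1]$. The third component of the solution is $I+\epsilon(\Gamma-I)$, which lies between $0$ and $I$. By Grönwall's inequality, as long as $x\in U$ the solution stays in the compact set
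$$
\mathcal K=\big\{Y:\ x\in U,\ \ |x|,|v|\le M_0e^{c_\kappa\ell},\ \ 0\preceq\Sigma\preceq I\big\}.
$$
In particular, if $U=\mathbb R^{n_x}$, it exists on $[0,1]$ for every $\epsilon\in[0,1]$.

**Complex arguments.** The formulas are extended with ordinary transposes, without conjugation. By Cauchy's estimate, $H$ is $2\kappa/\rho_0$-Lipschitz on complex balls of radius $\rho_0/2$ centred in $U$. On $\mathcal K$ we have $\|G^{-1}\|\le\kappa^2$ and (10). By the Neumann series, $G^{-1}$ and $L$ remain holomorphic, with at most twice these bounds, within a uniform distance of $\mathcal K$. The maps $F,T,T^-$ are polynomials in $Y,H,G^{-1},L$, and $B$ involves one further derivative. Two more applications of Cauchy's estimate give the following.

**Property B.** There are uniform constants $0<\rho\le1\le\Lambda$ such that $F,B,T,T^-$ are holomorphic on the open complex $3\rho$-neighbourhood of $\mathcal K$. There, these maps and their first derivatives have norm at most $\Lambda$.

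## 4. Solution for the nonlinear vector measurement case

Start at $\lambda_0$ from a state $Y_0$, and insert a complex parameter $\epsilon$ in (5) and (8):
$$
Y^\epsilon(\lambda)=Y_0+\epsilon\int_{\lambda_0}^\lambda F(Y^\epsilon)[\dot\Gamma]\,d\mu,\tag{11}
$$
$$
\Psi^\epsilon(\lambda)=\Omega(\lambda)\Omega(\lambda_0)^{-1}
+\epsilon\int_{\lambda_0}^\lambda\Omega(\lambda)\Omega(\mu)^{-1}B(Y^\epsilon)[\dot\Gamma]\,\Psi^\epsilon\,d\mu.\tag{12}
$$
The flow is the case $\epsilon=1$. As long as $Y^\epsilon$ stays in the neighbourhood of Property B, the pair $Z^\epsilon=(Y^\epsilon,\Psi^\epsilon)$ depends holomorphically on $\epsilon$ and $Y_0$. Since $\|\Omega(\lambda)\Omega(\mu)^{-1}\|\le1$ for $\mu\le\lambda$, iterating (12) gives
$$
\|\Psi^\epsilon(\lambda)-\Psi^0(\lambda)\|\le\exp\Big(|\epsilon|\Lambda\int_{\lambda_0}^\lambda\|\dot\Gamma\|\,d\mu\Big)-1.\tag{13}
$$
We first compute the Taylor coefficients $Z_k=(Y_k,\Psi_k)$ at $\epsilon=0$, and then sum them at $\epsilon=1$.

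### 4.1. The terms of the series

Let $E_i$ be the diagonal matrix with a single $1$ in position $i$. Let $\mathcal D_i$ denote differentiation along the vector field $F(\cdot)[E_i]$. For a holomorphic function $\varphi$ of $Y$, (11) gives
$$
\varphi(Y^\epsilon(\lambda))=\varphi(Y_0)+\epsilon\sum_i\int_{\lambda_0}^\lambda(\mathcal D_i\varphi)(Y^\epsilon)\,d\gamma_i.
$$
Substituting this identity into itself, the coefficient of $\epsilon^k$ is
$$
\langle\varphi\rangle_k(\lambda)=\sum_{i_1,\dots,i_k}(\mathcal D_{i_1}\cdots\mathcal D_{i_k}\varphi)(Y_0)\;J_{i_1\dots i_k}(\lambda),
$$
where
$$
J_{i_1\dots i_k}(\lambda)=\int_{\lambda_0<\mu_1<\dots<\mu_k<\lambda}d\gamma_{i_1}(\mu_1)\cdots d\gamma_{i_k}(\mu_k).
$$
Hence $\Psi_0=\Omega(\lambda)\Omega(\lambda_0)^{-1}$, and for $k\ge1$
$$
Y_k=\langle\mathrm{id}\rangle_k,\qquad
\Psi_k(\lambda)=\sum_{j=0}^{k-1}\int_{\lambda_0}^\lambda\Omega(\lambda)\Omega(\mu)^{-1}\langle B\rangle_j[\dot\Gamma]\,\Psi_{k-1-j}\,d\mu.\tag{14}
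$$
These terms do not involve the unknown trajectory. They use derivatives of $h$ at the starting point only, together with scalar integrals of the $\gamma_i$ that are the same for all particles.

#### 4.1.1. The first- and second-order terms

Write $\gamma_i^0=\gamma_i(\lambda_0)$, so that $J_i=\gamma_i-\gamma_i^0$. With $c=r_j/r_i$ we have $(\gamma_j/\gamma_i)^2=c+(1-c)\gamma_j^2$. Thus
$$
\int_{\lambda_0}^\lambda\gamma_i\,d\gamma_j
=\int_{\gamma_j^0}^{\gamma_j}\frac{\sigma\,d\sigma}{\sqrt{c+(1-c)\sigma^2}}
=\frac{\gamma_j^2-(\gamma_j^0)^2}{\gamma_j/\gamma_i+\gamma_j^0/\gamma_i^0}.
$$
Subtracting $\gamma_i^0J_j$ yields
$$
J_{ij}=J_iJ_j\,\frac{\gamma_i^0\gamma_j}{\gamma_i^0\gamma_j+\gamma_j^0\gamma_i}.\tag{15}
$$

#### 4.1.2. Scalar measurements

For $n_z=1$ every integral is elementary:
$$
Y_k=\frac{(\gamma-\gamma^0)^k}{k!}\,(\mathcal D_1^k\,\mathrm{id})(Y_0).
$$
By induction in (14), each $\Psi_k$ is a polynomial in $\gamma$ and $\log\gamma$.

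#### 4.1.3. Affine measurements

If $H=H_*$ is constant, then $\Delta=0$, $L=I$ and $B=0$, and $y$ is constant along (11). Taking $\lambda_0=0$, we have $y=z-h(0)$ and
$$
\Sigma^\epsilon=I+\epsilon(\Gamma-I),\qquad
v^\epsilon=v_0+(\Sigma^\epsilon-I)y,\qquad
x^\epsilon=x_0-H^\top(\Sigma^\epsilon v^\epsilon-v_0).
$$
These expressions have degree at most two in $\epsilon$, and the same is true from any starting point. So $Z_k=0$ for $k\ge3$, and
$$
x(\lambda)=x_0+H^\top(\Gamma-I)Hx_0+H^\top(I-\Gamma^2)(z-h(0)).\tag{16}
$$
For a scalar measurement $h(x)=Hx$, in the original coordinates and with $p=HPH^\top$, this reads
$$
x(\lambda)=x_0+\frac{PH^\top}{p}\left[\Big(\sqrt{\tfrac{R}{\lambda p+R}}-1\Big)H(x_0-\bar x)+\frac{\lambda p}{\lambda p+R}(z-H\bar x)\right].
$$
This is the solution of [6], with its five inhomogeneous integrals added up.

### 4.2. Solution for homotopy

Take $\lambda_0=0$ and $Y_0=Y(0)$. The Taylor series in $\epsilon$ need not converge at $\epsilon=1$, so we continue it along $[0,1]$. Assume one of the following:

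**(a)** $U=\mathbb R^{n_x}$;

**(b)** $n_z=1$, and the solution of (2) exists on $[0,1]$ and lies in $U$.

In both cases $Y^\epsilon(\lambda)\in\mathcal K$ for all $\epsilon,\lambda\in[0,1]$. For (a) this was shown in Section 3.3. For (b), equation (11) is an autonomous equation in the variable $1+\epsilon(\gamma-1)$. Hence $Y^\epsilon(\lambda)=Y(\lambda')$, where $\lambda'\in[0,\lambda]$ is defined by $\gamma(\lambda')=1+\epsilon(\gamma(\lambda)-1)$.

Let $\epsilon_0\in[0,1]$ and $\epsilon\in\mathbb C$. As long as $\|Y^\epsilon-Y^{\epsilon_0}\|\le\rho$, Property B gives
$$
\|Y^\epsilon(\lambda)-Y^{\epsilon_0}(\lambda)\|
\le|\epsilon-\epsilon_0|\Lambda\ell+\Lambda\int_0^\lambda\|Y^\epsilon-Y^{\epsilon_0}\|\,\|\dot\Gamma\|\,d\mu.
$$
By Grönwall's inequality, the left side is at most $|\epsilon-\epsilon_0|\Lambda\ell e^{\Lambda\ell}$. Put
$$
\delta_0=\frac{\rho}{2\Lambda\ell e^{\Lambda\ell}}.
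$$
If $|\epsilon-\epsilon_0|<2\delta_0$, the distance never reaches $\rho$, so $Y^\epsilon$ exists on $[0,1]$. Together with (13), this shows that $Z^\epsilon(\lambda)$ is holomorphic in $\epsilon$ and uniformly bounded on the $2\delta_0$-neighbourhood of $[0,1]$. By Cauchy's estimate for $Z_0,Z_1,Z_2$, the remainder
$$
\mathcal E(\epsilon)=Z^\epsilon-Z_0-\epsilon Z_1-\epsilon^2Z_2
$$
is also bounded there by a uniform constant $C$.

For $0<\delta\le\delta_0$ define
$$
q=1-e^{-1/\delta},\qquad\theta=\frac{q}{1-e^{-1-1/\delta}}<1,\qquad\phi(\zeta)=-\delta\log(1-q\zeta).\tag{17}
$$
Then $\phi(0)=0$ and $\phi(1)=1$. On the disc $|\zeta|\le1/\theta$ we have
$$
-\delta\log2\le\operatorname{Re}\phi\le1+\delta,\qquad|\operatorname{Im}\phi|<\pi\delta/2,
$$
so $\phi(\zeta)$ is at distance less than $2\delta$ from $[0,1]$. The $j$-th Taylor coefficient of $\mathcal E\circ\phi$ therefore has norm at most $C\theta^j$.

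With the unsigned Stirling numbers of the first kind ${j\brack k}$,
$$
\phi(\zeta)^k=k!\,\delta^k\sum_{j\ge k}{j\brack k}\frac{(q\zeta)^j}{j!}.
$$
So the Taylor coefficients of $\mathcal E\circ\phi$ up to order $K$ add up to $\sum_{k=3}^Kw_{K,k}Z_k$, where
$$
w_{K,k}=k!\,\delta^k\sum_{j=k}^K{j\brack k}\frac{q^j}{j!}.\tag{18}
$$
The sum of all the coefficients is $\mathcal E(1)$. This proves the main result.

**Theorem 1.** *Let Assumption A hold, together with (a) or (b). Then (2) and (3) have a solution on $[0,1]$, given by the first component of $Y$ and by (7), where*
$$
(Y,\Psi)=Z_0+Z_1+Z_2+\lim_{K\to\infty}\sum_{k=3}^Kw_{K,k}Z_k.\tag{19}
$$
*The terms are given by (14), and the weights by (18) with any $\delta\in(0,\delta_0]$. Stopping at $K\ge2$ leaves an error of at most $C\theta^{K+1}/(1-\theta)$ for all $\lambda\in[0,1]$, with $\theta$ as in (17). The constants $C$ and $\delta_0$ are uniform. In particular, the same weights and the same error bound serve every $R\succ0$. For affine $h$, the last sum vanishes and the solution is (16).*

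By (7) and Property B, an error below $\rho$ in $(Y,\Psi)$ gives an error in $\Phi$ of the same size, up to a uniform factor.

### 4.3. Nonexistence of a finite formula

We now show that the limit in (19) cannot in general be replaced by a finite expression. A function of $t$ is **Liouvillian** if it belongs to the last field of a finite tower
$$
\mathbb C(t)=\mathbb K_0\subset\mathbb K_1\subset\dots\subset\mathbb K_m
$$
of fields of meromorphic functions on some disc. Here each $\mathbb K_{i+1}=\mathbb K_i(\omega)$, where $\omega$ is algebraic over $\mathbb K_i$ or satisfies $\omega'=\alpha\omega+\beta$ with $\alpha,\beta\in\mathbb K_i$. This covers every finite formula built from algebraic operations, exponentials, logarithms and indefinite integrals.

#### 4.3.1. Reduction to a line

Return to the original coordinates, with $n_z=1$ and $h$ a polynomial of degree $d\ge2$. We look for a line $x=x_*+\xi e$ on which $g(\xi)=h(x_*+\xi e)$ has degree $d$ and
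$$
PH^\top=g'(\xi)\,e,\qquad H(x-\bar x)=\xi g'(\xi).\tag{20}
$$
Such a line exists in each of the following cases.

1. *$n_x=1$.* Take $x_*=\bar x$ and $e=\sqrt P$.
2. *$h$ is homogeneous and $P\succ0$ is arbitrary.* Let $e$ maximize $|h|$ subject to $e^\top P^{-1}e=1$. By the Lagrange condition and homogeneity, $H^\top=g'P^{-1}e$ on the line $\mathbb Re$. Take $x_*=(e^\top P^{-1}\bar x)e$.
3. *$h$ is arbitrary and $P=ee^\top$, where the leading homogeneous part of $h$ does not vanish at $e$.* Take $x_*=\bar x$. Equation (2) remains meaningful for this semidefinite $P$.

By (20), the line is invariant and $HPH^\top=g'^2$ on it. With $t=\lambda/R$, equation (2) becomes
$$
\frac{d\xi}{dt}=f(t,\xi)=\frac{g'\,\big((s+1)(z-g)+\xi g'\big)}{2s^2},\qquad s=1+tg'^2.\tag{21}
$$

#### 4.3.2. Liouvillian solutions are algebraic

Let $\xi_*$ be a complex root of $g'$. Then $f(t,\xi_*)=0$, and the Taylor coefficients of $f$ at $\xi_*$ are polynomials in $t$. The linear coefficient is the constant $c=g''(\xi_*)(z-g(\xi_*))$. It follows that (21) has a formal solution
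$$
\hat\xi=\xi_*+e^{ct}X+\sum_{j\ge2}\xi_j(t)X^j,\qquad\xi_j\in\mathbb C[t,e^{ct}],
$$
in a constant indeterminate $X$. Indeed, the equation prescribes $\xi_j'-c\xi_j$ as a polynomial in $t$ and the earlier coefficients, and $d/dt-c$ maps $\mathbb C[t,e^{ct}]$ onto itself.

Let $\mathbb K\supseteq\mathbb C(t,e^{ct})$ be a differential field of meromorphic functions. Let $\xi$ be a solution of (21) that is transcendental over $\mathbb K$, and let $\alpha,\beta\in\mathbb K$. We need two facts.

*First, if $\chi\in\mathbb K(\xi)$ and $\chi'=\alpha\chi+\beta$, then $\chi\in\mathbb K$.*

The series $\hat\xi-\xi_*$ has order exactly one in $X$, so $\hat\xi$ is transcendental over $\mathbb K$. The substitution $\xi\mapsto\hat\xi$ therefore embeds $\mathbb K(\xi)$ in the field of Laurent series $\mathbb K((X))$, and it commutes with $d/dt$. Suppose $\chi\notin\mathbb K$. Its image $\sum\chi_jX^j$ then has $\chi_j\ne0$ for some $j\ne0$. Comparing coefficients gives $\chi_0'=\alpha\chi_0+\beta$ and $\chi_j'=\alpha\chi_j$. So the meromorphic function $(\chi-\chi_0)/\chi_j$ has derivative zero and is a complex number. This forces $\chi\in\mathbb K$, a contradiction.

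*Second, if $\omega$ is algebraic over $\mathbb K(\xi)$ and $\omega'=\alpha\omega+\beta$, then $\omega$ is algebraic over $\mathbb K$.*

Let $\sum_{j=0}^na_j\omega^{n-j}=0$, with $a_0=1$, be its minimal equation over $\mathbb K(\xi)$. Differentiate it and subtract $n\alpha$ times the equation. The result has lower degree, so its coefficients vanish:
$$
a_j'=j\alpha a_j-(n-j+1)\beta a_{j-1}\qquad(1\le j\le n).\tag{22}
$$
By induction and the first fact, every $a_j$ lies in $\mathbb K$.

Now let $\xi$ be a Liouvillian solution, and adjoin $e^{ct}$ to every field of its tower. Suppose $\xi$ is transcendental over $\mathbb C(t,e^{ct})$. Let $\mathbb K$ be the last field over which it is transcendental, and let $\mathbb K(\omega)$ be the next. Then $\omega$ is transcendental over $\mathbb K$, so it satisfies an equation $\omega'=\alpha\omega+\beta$. It is also algebraic over $\mathbb K(\xi)$, which contradicts the second fact. Hence $\xi$ is algebraic over $\mathbb C(t,e^{ct})$.

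Suppose that $\xi$ is still transcendental over $\mathbb C(t)$. Then $c\ne0$, and $e^{ct}$ is algebraic over $\mathbb C(t,\xi)$. The computation (22) gives a nonzero rational function $a_n(t,\xi)$ with
$$
\partial_ta_n+f\,\partial_\xi a_n=nc\,a_n.
$$
At $\xi=\infty$ we have $f=-\xi/(2dt)+O(1)$. If $a_n$ has leading term $\psi(t)\xi^j$ there, then $\psi'/\psi=nc+j/(2dt)$. This is impossible, since the logarithmic derivative of a rational function vanishes at $t=\infty$. Thus every Liouvillian solution of (21) is algebraic.

#### 4.3.3. There are finitely many algebraic solutions

We use the Darboux–Jouanolou theorem [17]: a planar polynomial vector field with infinitely many irreducible invariant algebraic curves has a nonconstant rational first integral.

The graph of an algebraic solution lies on an irreducible invariant curve of $2s^2(\partial_t+f\partial_\xi)$. This curve meets $t=0$ in finitely many points. Infinitely many initial values with algebraic solutions would therefore yield a nonconstant rational first integral $\mathcal I$.

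Since $t=(s-1)/g'^2$, we may write $\mathcal I$ as a rational function of $(\xi,s)$. By (21), it satisfies $\xi\,\partial_\xi\mathcal I+\mathcal R\,\partial_s\mathcal I=0$, where
$$
\mathcal R=\xi\frac{ds}{d\xi}
=\frac{2s^2\xi g'}{(s+1)(z-g)+\xi g'}+2(s-1)\frac{\xi g''}{g'}
=\frac{2Q(s)}{d-1-s}+O(1/\xi)
$$
and $Q(s)=s^2+d(d-1)s-(d-1)^2$.

Let $\varphi(s)\xi^j$ be the leading term of $\mathcal I$ at $\xi=\infty$. After subtracting a constant from $\mathcal I$ if necessary, this term is nonconstant. Comparing leading terms gives
$$
\frac{\varphi'}{\varphi}=\frac{j\,(s-d+1)}{2Q(s)},
$$
and in particular $j\ne0$. At the root $s=\frac12(d-1)(\sqrt{d^2+4}-d)$ of $Q$, the right side has residue
$$
\frac j4\Big(1-\frac{d+2}{\sqrt{d^2+4}}\Big).
$$
This number is irrational, because $d^2<d^2+4<(d+1)^2$. The residues of $\varphi'/\varphi$ are integers, so we have a contradiction. The following is proved.

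**Theorem 2.** *Let $h$ be a scalar polynomial of degree at least two, and let $z$, $\bar x$ and $R>0$ be arbitrary. In each of the cases 1–3, the solution of (2) is not Liouvillian for all but finitely many initial values on the line (20). Consequently, a scalar polynomial measurement has only Liouvillian trajectories, for every $P\succeq0$, if and only if it is affine.*

The "if" part is the scalar formula of Section 4.1.3, the flow being stationary when $p=0$. The theorem concerns explicit formulas for $x(\lambda)$. It does not exclude implicit relations.

## 5. Application

As in [6], the solution can be applied on successive subintervals. The weights (18) are then unnecessary, and Assumption A is needed only along the trajectory, for vector measurements as well.

Choose $0=\lambda_0<\dots<\lambda_N=1$ with
$$
\int_{\lambda_{j-1}}^{\lambda_j}\|\dot\Gamma\|\,d\lambda\le\ell/N.\tag{23}
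$$
For $\ell=n_z$, it suffices that $\operatorname{tr}\Gamma$ drops by the same amount in every step.

> **Algorithm 1. $N$-step analytic update of order $K$**
>
> 1. Normalize as in Section 2.2 and choose a grid satisfying (23).
> 2. Set $\hat Y=(x_0,z-h(x_0),I)$ and $\hat\Psi=I$. Here $x_0$ is a particle (LEDH) or the ensemble mean (EDH).
> 3. For $j=1,\dots,N$, evaluate (14) on $[\lambda_{j-1},\lambda_j]$ from the state $\hat Y$. Then set $\hat Y\leftarrow\sum_{k=0}^KY_k$ and $\hat\Psi\leftarrow\big(\sum_{k=0}^K\Psi_k\big)\hat\Psi$.
> 4. Return the first component of $\hat Y$. For the EDH filter, also return $\hat\Phi$ from (7).

The LEDH filter does not need $\hat\Psi$. For $K=2$ its step is
$$
\hat Y\leftarrow\hat Y+\sum_iJ_i\,F(\hat Y)[E_i]+\sum_{i,j}J_{ij}\,(\mathcal D_iF)(\hat Y)[E_j],\tag{24}
$$
which by (15) involves no integration and is exact for affine $h$. The component $v$ is carried from step to step. Recomputing it from the residual would divide the error by $\Gamma$.

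To bound the error, let the exact trajectory lie in $U$, so that $Y(\lambda)\in\mathcal K$. Put $a=\Lambda\ell/\rho\ge1$ and $\eta=a/N$, and suppose $\eta\le\frac12$.

Start step $j$ anywhere in the open complex ball of radius $2\rho$ about $Y(\lambda_{j-1})$. For $|\epsilon|\le1/\eta$, the solution of (11) moves by at most $|\epsilon|\Lambda\ell/N\le\rho$, so it stays where Property B holds. By (13), $\|\Psi^\epsilon-\Psi^0\|\le e^\rho-1\le2\rho$. Cauchy's estimate in $\epsilon$ now gives $\|Z_k\|\le2\rho\eta^k$ for $k\ge1$. Hence
$$
\Big\|\sum_{k>K}Z_k\Big\|\le4\rho\eta^{K+1},\qquad\sum_{k\ge1}\|Z_k\|\le4\rho\eta.
$$
By Cauchy's estimate in the starting state, $\sum_{k=1}^KZ_k$ is $4\eta$-Lipschitz on the concentric ball of radius $\rho$.

Let $e_j$ be the error in $\hat Y$ after step $j$. Whenever $e_{j-1}\le\rho$,
$$
e_j\le(1+4\eta)e_{j-1}+4\rho\eta^{K+1}.
$$
If $\eta^K\le e^{-4a}$, induction yields
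$$
e_j\le\rho\eta^K\big((1+4\eta)^j-1\big)\le\rho\eta^K(e^{4a}-1)<\rho.
$$
The exact and the computed one-step factors of $\Psi$ both have norm at most $1+4\eta$. They differ by at most $4\eta e_{j-1}+4\rho\eta^{K+1}\le4e^{4a}\eta^{K+1}$. Telescoping the product of the $N$ factors bounds the error in $\hat\Psi$ by $4ae^{8a}\eta^K$. We have obtained the following.

**Theorem 3.** *Let Assumption A hold, and let the solution of (2) exist on $[0,1]$ and lie in $U$. There is a uniform constant $a$ such that, for all $K\ge1$ and $N\ge2a$ with $(a/N)^K\le e^{-4a}$, Algorithm 1 satisfies*
$$
\|(\hat Y,\hat\Psi)-(Y(1),\Psi(1))\|\le4ae^{8a}\,(a/N)^K.
$$

### 5.1. Quadratic measurements

The two test models of [6] measure $x^2/20$ and $x^\top x$. After scaling $z$ and $R$, both have $h(x)=x^\top x$ in the original coordinates. Both fall under Theorem 2 for every $P\succ0$.

Let $z>0$ and $x_0\ne0$. With $t=\lambda/R$ and $p=4x^\top Px$, equation (2) no longer contains $R$, and it gives
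$$
\frac{d|x|^2}{dt}=\frac{p}{2(1+tp)^2}\Big(tp\,(z-|x|^2)+2z-2x^\top\bar x\Big).
$$
The bracket is positive for small $|x|$, uniformly in $t\ge0$. The solution exists on some interval $[0,t_1]$ with $t_1>0$, and the bracket is negative for large $|x|$, uniformly in $t\ge t_1$. The solution therefore exists for all $t\ge0$ and stays in a compact shell that excludes the origin.

Take this shell as $U$, and take $H_*$ at any nonzero point. Assumption A and condition (b) hold. Theorems 1 and 3 thus solve both models for such $z$ and $x_0$, with elementary terms and with constants independent of $R$.

### 5.2. Comparison with a frozen Jacobian

Let $h(x)$ be the polar angle $\vartheta$ of $x\in\mathbb R^2$. Take $P=I$, $\bar x=x_0=(1,0)^\top$, $z=1$ and $0<R\le1/3$. Since $H(x)x=0$, the solution of (2) stays on the unit circle. With $t=\lambda/R$ and $s=1+t$,
$$
\frac{d\vartheta}{dt}=\frac1{2s}\Big(1-\vartheta+\frac{1-\vartheta+\sin\vartheta}{s}\Big).
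$$
On $[0,1]$ we have $0\le1-\vartheta+\sin\vartheta\le1$. So $1-s^{-1/2}$ is a subsolution and $1-s^{-1}$ is a supersolution. Theorems 1 and 3 therefore apply with $U$ equal to the arc $0\le\vartheta\le1$. At $\lambda=1$ we have $\vartheta\ge\frac12$, and thus $|x(1)-x_0|\ge2\sin\frac14>0.49$.

Now freeze the Jacobian at the start of each of $N$ steps, as in [6, 7], on any grid. Each increment is parallel to $H(\hat x_{j-1})^\top$, and so is orthogonal to $\hat x_{j-1}$. Hence
$$
|\hat x_N|^2-1=\sum_{j=1}^N|\hat x_j-\hat x_{j-1}|^2\ge\frac{|\hat x_N-x_0|^2}{N}.\tag{25}
$$
Let $e_N=|\hat x_N-x(1)|$. If $e_N\le0.09$, then (25) gives $3e_N\ge(1+e_N)^2-1\ge0.16/N$. In all cases, $e_N\ge1/(20N)$.

For the equal steps of [6], formula (16) shows that the first increment has length $1/(1+NR)$, which tends to $1$ as $R\to0$. By the equality in (25), $\sup_Re_N\ge\sqrt2-1$ for every $N$. Table 1 collects these bounds.

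**Table 1.** Worst-case error over $0<R\le1/3$ for the bearing model.

| Update | Error |
|---|---|
| Frozen Jacobian, $N$ equal steps | at least $\sqrt2-1$ |
| Frozen Jacobian, any $N$ steps | at least $1/(20N)$ |
| Algebraic update (24), $N$ steps | $O(N^{-2})$ |
| Algorithm 1 of order $K$, $N$ steps | $O(N^{-K})$ |
| Series (19) of order $K$, one step | $O(\theta^K)$ |

## 6. Conclusion

The exact flow equation can be solved analytically without freezing the measurement Jacobian. Once the residual is scaled by $\Gamma$, precise or very unequal measurements cause no stiffness. The linear formulas are the terminating case of the resulting series, and Theorem 2 shows that no finite formula can replace it in general.

The results have limits. They concern the solution of the flow equation, which for nonlinear $h$ is itself only an approximation of the Bayesian update. The constants are worst-case bounds, and the rate $\theta$ can be very close to one, so the $N$-step form is the one to use in computation. For vector measurements, the $k$-th term of $Y$ has $n_z^k$ summands, whose integrals were evaluated here only for $k\le2$. No simulations were carried out. Runtime comparisons, and the treatment of trajectories along which the Jacobian loses rank, remain for further work.

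## References

[1] N. Gordon, D. Salmond, A. Smith, Novel approach to nonlinear/non-Gaussian Bayesian state estimation, IEE Proc. F 140 (1993).

[2] F. Daum, J. Huang, Nonlinear filters with log-homotopy, Proc. SPIE 6699 (2007).

[3] F. Daum, J. Huang, A. Noushin, Exact particle flow for nonlinear filters, Proc. SPIE 7697 (2010).

[4] T. Ding, M. Coates, Implementation of the Daum–Huang exact-flow particle filter, IEEE Statistical Signal Processing Workshop (2012).

[5] Y. Li, M. Coates, Particle filtering with invertible particle flow, IEEE Trans. Signal Process. 65 (2017); arXiv:1607.08799.

[6] O. Törő, T. Bécsi, Analytic solution of the exact Daum–Huang flow equation for particle filters, arXiv:2209.00089 (2022).

[7] P. Bunch, S. Godsill, Approximations of the optimal importance density using Gaussian particle flow importance sampling, J. Amer. Statist. Assoc. 111 (2016); arXiv:1406.3183.

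[8] D. F. Crouse, Particle flow solutions avoiding stiff integration, Report NRL/5340/FR--2021/1, U.S. Naval Research Laboratory (2021).

[9] D. Csuzdi, T. Bécsi, O. Törő, An integration-free approach for particle flow filtering, preprint (2026). Cited from memory; no proof here depends on it.

[10] S. Mori, F. Daum, J. Douglas, Adaptive step size approach to homotopy-based particle filtering Bayesian update, Int. Conf. on Information Fusion (2016).

[11] S. Servadio, Advances in particle flow filters with Taylor expansion series, arXiv:2505.01597 (2025).

[12] K.-T. Chen, Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula, Ann. of Math. 65 (1957).

[13] M. Fliess, Fonctionnelles causales non linéaires et indéterminées non commutatives, Bull. Soc. Math. France 109 (1981).

[14] P. Friz, N. Victoir, Multidimensional Stochastic Processes as Rough Paths, Cambridge University Press (2010).

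[15] K. F. Sundman, Mémoire sur le problème des trois corps, Acta Math. 36 (1913).

[16] V. R. Srinivasan, Liouvillian solutions of first order nonlinear differential equations, J. Pure Appl. Algebra 221 (2017); arXiv:1512.03615.

[17] J.-P. Jouanolou, Équations de Pfaff algébriques, Lecture Notes in Mathematics 708, Springer (1979).
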